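\documentclass[12pt,a4paper]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[height=25.5cm,width=16cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\mcx}{\mathcal{X}}
\newcommand{\mcy}{\mathcal{Y}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Vor}{Vor}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Semi-discrete optimal transport --- a short proof for $p=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal transport at Euclidean cost from an absolutely continuous
probability measure with finite first moment on $\RR^d$, $d\geq 2$, to a finitely
supported one. Hartmann and Schuhmacher showed that there is exactly one optimal plan
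and that it is given by an additively weighted Voronoi tessellation.

This article gives a self-contained proof of about one page. Raising a single weight at
a minimizer of the dual objective shows that every closed cell has \emph{at least} its
prescribed mass, and equality follows by summing. No duality theorem, no derivative and
no continuity lemma for the cell masses is needed. For completeness we also recover the
convexity and continuous differentiability of the objective.
\vspace*{3mm}

\noindent
\textbf{MSC 2020} \, Primary 49Q22; Secondary 65D18.
\vspace*{1.5mm}

\noindent
\textbf{Key words and phrases:} Apollonius diagram; Monge--Kantorovich problem;
semi-discrete transport; Wasserstein distance.
\end{abstract}

\section{Introduction}

Dividing a territory among finitely many sites of given capacities, so that the average
distance travelled is as small as possible, is among the most concrete problems of
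optimal transport. Its solution is easy to describe. Each site offers a suitable bonus,
and every point goes to the site for which distance minus bonus is smallest.

In formal terms, let $\mu$ and $\nu$ be probability measures on $\RR^d$. A
\emph{transport plan} is a measure $\pi$ on $\RR^d\times\RR^d$ whose marginals are $\mu$
and $\nu$. The \emph{Monge--Kantorovich problem} for the unsquared Euclidean distance
($p=1$) asks for a plan that attains
\[
  W_1(\mu,\nu)=\inf_\pi \cost(\pi), \qquad\text{where}\quad
  \cost(\pi)=\int \norm{x-y}\;\pi(dx,dy).
\]
For a measurable map $T$ let $\pi_T$ be the image of $\mu$ under $x\mapsto(x,T(x))$. If
$\pi_T$ is a transport plan, then $T$ is a \emph{transport map}. \emph{Monge's problem}
is to minimize $\cost(\pi_T)$ over such maps. Both problems are called
\emph{semi-discrete} if $\mu$ has a density and $\nu$ has finite support.

For the squared distance, Aurenhammer, Hoffmann and Aronov \cite{AHA} identified the
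solution as a power diagram and obtained its weights by convex optimization. For general
costs, Cuesta-Albertos and Tuero-D\'iaz \cite{CT} gave a criterion for a unique optimal
map, namely that all level sets of the cost differences be $\mu$-null; see also
\cite{Walsh}. An elementary treatment of Monge's problem on bounded domains, which
covers the Euclidean distance, is due to Gei\ss, Klein, Penninger and Rote \cite{GKPR}.
Hartmann and Schuhmacher \cite{HS} allow unbounded domains and densities, and prove
uniqueness among all plans.

In this article we reprove the main result of \cite{HS}, their Theorem~1, under the same
hypotheses. It is stated in Section~\ref{sec:setting}. The argument is in
Section~\ref{sec:voronoi}, where Theorems~\ref{thm:opt} and~\ref{thm:phi} contain
Theorems~2 and~3 of \cite{HS}. Section~\ref{sec:discussion} records some extensions.
References serve for credit and comparison only; no proof depends on them.

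\subsection{Why is it simpler?}

The main task is to find weights whose cells have the prescribed masses. The direct
proofs known to us first study how these masses, or the dual objective $\Phi$, vary with
the weights. In \cite{GKPR} the masses are shown to be continuous, and the sum of squared
mass defects is then decreased by a carefully sized change of several weights. M\'erigot
and Thibert \cite[Section~4]{MT} also prove continuity and follow it by an extremal
argument. The variational proofs establish that $\Phi$ is differentiable and set its
gradient to zero. They get differentiability either from continuity of the masses
\cite{HS,KMT} or by differentiating under the integral \cite{GKL,Peyre}. The remaining
option is to quote Kantorovich duality with attainment \cite[Theorem~5.10]{Villani},
which is a much deeper result than the one in question.

We omit this regularity step. It is enough to show that no cell is too light, and for
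closed cells this follows from a one-sided comparison that makes no use of the density
of $\mu$. What remains is a minimum over a compact subset of $\RR^n$, the measure of a
decreasing intersection, and the fact that the cells overlap in null sets, which we get
from the strict triangle inequality.

Compared with \cite{HS} there are further savings. A linear lower bound on $\Phi$
replaces the nested subsequences used to find a minimizer. A single identity replaces
the imported optimality theorem for partitions, the appeal to Pratelli's theorem
\cite{Pratelli} that the Monge and Kantorovich values agree, and the exchange of mass
used for uniqueness of the plan.

\subsection{What is borrowed?}

The function $\Phi$ goes back to \cite{AHA}. Identity~\eqref{eq:gap} is the usual
complementary slackness computation, carried out for maps in \cite{AHA,GKPR,KMT}. A
bound on the optimal weights of the kind implied by~\eqref{eq:coercive} appears in
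\cite[Lemma~2.1]{BGL}. Lemma~\ref{lem:ties} is a strict form of the classical argument
that the cells are star-shaped; see e.g.\ \cite[Theorem~2.12]{DO}. The supplementary
part~c) of Theorem~\ref{thm:phi} is proved as in \cite{GKL,Peyre}. The one-sided
comparison is modelled on the textbook proof that minimizers of an asymmetric absolute
loss are quantiles, cf.\ \cite{KB}. We have not seen it combined with summation to bypass
regularity in the transport problem. That shortcut, and the resulting complete proof,
are all that we claim.

\section{The semi-discrete problem}
\label{sec:setting}

Throughout, $d\geq2$ and $\mu$ is a probability measure on a Borel set
$\mcx\subset\RR^d$ that is absolutely continuous with respect to Lebesgue measure and
satisfies $\int\norm{x}\,\mu(dx)<\infty$. The target is
$\nu=\sum_{j=1}^n\nu_j\delta_{y_j}$, with distinct points $y_j\in\RR^d$ and masses
$\nu_j>0$ that sum to one. We write
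\[
  \mcy=\{y_1,\dots,y_n\},\qquad c_j(x)=\norm{x-y_j},\qquad
  C=\int_{\mcx}\max_j c_j\;d\mu<\infty .
\]
Every transport plan is concentrated on $\mcx\times\mcy$ and costs at most $C$. Up to
null sets, a transport map $T$ is the same thing as a \emph{transport partition}, i.e.\
a partition of $\mcx$ into Borel sets $T^{-1}(y_j)$ of masses $\nu_j$.

\begin{theorem}
\label{thm:main}
Monge's problem has a solution $T_*$, and any two solutions agree $\mu$-almost
everywhere. The plan $\pi_{T_*}$ solves the Monge--Kantorovich problem, and no other
plan does. In particular,
\[
  W_1(\mu,\nu)=\int_{\mcx}\norm{x-T_*(x)}\;\mu(dx).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:phi}\,a) and~b) below provide an adapted weight vector $w$. By
Theorem~\ref{thm:opt} we may take $T_*=T_w$.
\end{proof}

\section{Optimal plans via weighted Voronoi cells}
\label{sec:voronoi}

For a weight vector $w\in\RR^n$ put
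\[
  h_w(x)=\max_{k}\bigl(w_k-c_k(x)\bigr),\qquad
  \Phi(w)=\int_{\mcx}h_w\;d\mu-\sum_{j=1}^n\nu_jw_j .
\]
The $j$-th \emph{additively weighted Voronoi cell} is the set on which the index $j$
attains this maximum,
\[
  \Vor_w(j)=\{x\in\mcx \mid w_j-c_j(x)\geq w_k-c_k(x)\text{ for all }k\neq j\}.
\]
The cells are closed in $\mcx$ and cover it. Let $T_w(x)=y_j$, where $j$ is the smallest
index with $x\in\Vor_w(j)$. Following \cite{HS}, we call $w$ \emph{adapted} if
$\mu(\Vor_w(j))=\nu_j$ for all $j$.

\begin{lemma}
\label{lem:ties}
For every $w\in\RR^n$, $\mu$-almost every point lies in exactly one cell.
\end{lemma}

\begin{proof}
For $j\neq k$ the function $c_j-c_k$ is constant on $H=\Vor_w(j)\cap\Vor_w(k)$. Take a
ray from $y_j$ that is not contained in the line through $y_j$ and $y_k$, and two points
$x,x'$ on it, with $x'$ farther from $y_j$. Since $x$, $x'$ and $y_k$ are not collinear,
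\[
  c_k(x')-c_k(x)<\norm{x'-x}=c_j(x')-c_j(x).
\]
So $c_j-c_k$ increases strictly along the ray, which therefore meets $H$ at most once.
As $d\geq2$, the two excluded directions form a null set of the sphere. In polar
coordinates about $y_j$ we see that $H$ is Lebesgue-null, hence $\mu$-null.
\end{proof}

In particular
$\Phi(w)=\sum_j\bigl(-\nu_jw_j-\int_{\Vor_w(j)}(c_j-w_j)\,d\mu\bigr)$, which is how
$\Phi$ is defined in \cite{HS}. We show next that an adapted vector solves both
transport problems at once.

\begin{theorem}
\label{thm:opt}
Let $w$ be adapted. Then $\pi_{T_w}$ is the unique optimal transport plan. Up to
$\mu$-null sets, $T_w$ is the unique optimal transport map and $(\Vor_w(j))_{1\leq j\leq n}$
is the unique optimal transport partition.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ties} we have $\mu(T_w^{-1}(y_j))=\mu(\Vor_w(j))=\nu_j$, so $T_w$ is a
transport map. Write $w(y_j)=w_j$. Any transport plan $\pi$ has marginals $\mu$ and
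$\nu$, whence
\begin{equation}
\label{eq:gap}
  \cost(\pi)+\Phi(w)
  =\int_{\mcx\times\mcy}\bigl(h_w(x)-w(y)+\norm{x-y}\bigr)\;\pi(dx,dy).
\end{equation}
The integrand is nonnegative. For $x$ outside a $\mu$-null set it vanishes precisely
when $y=T_w(x)$, by Lemma~\ref{lem:ties}. Thus $\cost(\pi)\geq-\Phi(w)$, with equality
if and only if $y=T_w(x)$ for $\pi$-almost all $(x,y)$. Since the first marginal of
$\pi$ is $\mu$, this condition says that $\pi=\pi_{T_w}$. For $\pi=\pi_T$ it says that
$T=T_w$ $\mu$-almost everywhere.
\end{proof}

It remains to find an adapted vector.

\begin{theorem}
\label{thm:phi}
The function $\Phi\colon\RR^n\to\RR$ has the following properties.
\begin{enumerate}[label=\alph*)]
  \item It attains its minimum.
  \item Each of its minimizers is adapted.
  \item It is convex and of class $C^1$, with
        $\dfrac{\partial\Phi}{\partial w_j}(w)=\mu(\Vor_w(j))-\nu_j$.
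\end{enumerate}
\end{theorem}

\begin{remark}
Part~c) is used neither for a) and b) nor for Theorem~\ref{thm:main}. We include it
because it belongs to \cite[Theorem~3]{HS} and underlies the algorithm given there.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:phi}]
a) The function $\Phi$ is continuous, because $|h_v-h_w|\leq\max_j|v_j-w_j|$. It is
unchanged when a common constant is added to all weights, so it suffices to minimize
over the closed set $M=\{w\mid\max_jw_j=0\}$. For $w\in M$ one weight is zero, which
gives $h_w\geq-\max_jc_j$, and no weight is positive. Hence
\begin{equation}
\label{eq:coercive}
  \Phi(w)\geq\sum_{j=1}^n\nu_j|w_j|-C \qquad\text{for } w\in M .
\end{equation}
As all $\nu_j>0$, the nonempty set $\{w\in M\mid\Phi(w)\leq\Phi(0)\}$ is compact, and
the minimum is attained on it.

\medskip
b) Let $w$ be a minimizer, $e_j$ the $j$-th unit vector and $t>0$. Raising $w_j$ by $t$
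raises $h_w$ by at most $t$. Outside $\Vor_{w+te_j}(j)$ it does not raise $h_w$ at all,
since the new maximum is attained there by an unchanged term. Therefore
\[
  0\leq\Phi(w+te_j)-\Phi(w)\leq t\,\bigl(\mu(\Vor_{w+te_j}(j))-\nu_j\bigr).
\]
The sets $\Vor_{w+te_j}(j)$ thus have mass at least $\nu_j$. Being defined by weak
inequalities, they decrease to $\Vor_w(j)$ as $t\downarrow0$, and we obtain
\begin{equation}
\label{eq:atleast}
  \mu(\Vor_w(j))\geq\nu_j\qquad\text{for } j=1,\dots,n .
\end{equation}
The right-hand sides sum to one, and by Lemma~\ref{lem:ties} so do the left-hand sides.
Hence equality holds for every $j$. This completes the proof of Theorem~\ref{thm:main}.

\medskip
c) For each $x$ the map $w\mapsto h_w(x)$ is a maximum of affine functions, so $\Phi$ is
convex. Now fix any $w$. For $\mu$-almost every $x$ a single index attains the maximum
in $h_w(x)$, by Lemma~\ref{lem:ties}. The same index is then the only one to attain
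$h_v(x)$ for all $v$ in a neighbourhood of $w$ that depends on $x$. For such $x$,
\[
  \lim_{t\to0}\frac{h_{w+te_j}(x)-h_w(x)}{t}
  =\one_{\Vor_w(j)}(x)
  =\lim_{v\to w}\one_{\Vor_v(j)}(x).
\]
Both expressions under the limits lie in $[0,1]$, so dominated convergence applies. The
first equality gives the stated partial derivative, and the second gives its
continuity.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The geometry of the cost, the density of $\mu$ and the assumption $d\geq2$ enter only
through Lemma~\ref{lem:ties}. The assumption on $d$ cannot be dropped: if $\mu$ is
uniform on $[0,1]$ and $\nu=\frac12(\delta_2+\delta_3)$, then every plan has cost~$2$.
Other hypotheses can be relaxed without new arguments.

\begin{itemize}
  \item The proof of Lemma~\ref{lem:ties} only requires a norm with
  $\norm{u+v}<\norm{u}+\norm{v}$ for linearly independent $u$ and $v$. All three
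  theorems therefore hold for every strictly convex norm on $\RR^d$, smooth or not.
  This includes the $\ell_q$-norms with $1<q<\infty$ and their positive combinations,
  which are studied on bounded domains in \cite{Walsh,DO}.

  \item Part~a) of Theorem~\ref{thm:phi} and inequality~\eqref{eq:atleast} were derived
  without Lemma~\ref{lem:ties}. They hold for arbitrary integrable functions
  $c_1,\dots,c_n$ on any probability space, even when the cell masses jump and $\Phi$
  is not differentiable.

  \item Adapted weights exist without the moment condition. Indeed, replacing $c_j(x)$
  by the bounded function $\norm{x-y_j}-\norm{x}$ leaves all cells unchanged, and the
  proof of Theorem~\ref{thm:phi} applies as written to the resulting $\Phi$.
\end{itemize}

\end{document}
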